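\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{pf}{\par\noindent\textbf{Proof.} }{\hfill$\square$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\re}{\operatorname{Re}}

\title{The Popov Criterion for $m$ Sector-Bounded Gradient Maps:\\ Exact from Dimension $4m$, Arbitrarily Conservative Below}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence of the mirror descent (MD) flow can be certified by the Popov criterion, whose Lyapunov functions include the Bregman divergence. This paper determines the dimension from which the criterion is also necessary. We consider a stable, strictly proper, continuous-time linear system in feedback with $m$ sector-bounded gradient maps on $\R^d$. If $d\ge 4m$, the Popov criterion gives exactly the gain margin for uniform exponential stability. If $d<4m$, it can underestimate this margin by an arbitrarily large factor, already for systems of order $5m$. We also prove a converse for convergence rates. It allows compositions of gradient maps, as in MD, and classes defined by homogeneous inequalities between a point and the optimum. These include the Polyak--\L{}ojasiewicz and quasar-convex classes with two-sided quadratic growth and a gradient bound. Up to an arbitrarily small enlargement of the classes, one linear matrix inequality decides whether a given rate holds in any dimension $d\ge 6m+2$. The worst-case potentials have Lipschitz gradients, but need not be convex.
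\end{abstract}

\section{Introduction}
The mirror descent (MD) method \cite{ny} adapts gradient descent to the geometry of a problem by measuring distances with a Bregman divergence. In dual coordinates, its continuous-time form is driven by the composition of two gradient maps. Li, Laib and Lestas \cite{lll} represented this flow as a Lur'e system with two nonlinearities. They observed that the Bregman divergence is one of the Lyapunov functions produced by the Popov criterion \cite{popov}, each of which is a quadratic form plus a linear combination of potentials. This led to rate bounds in the form of linear matrix inequalities (LMIs), within the framework of integral quadratic constraints (IQCs) \cite{mr,lrp}.

The bounds in \cite{lll} and in its extended version \cite{llhl} were shown to be tight by comparison with quadratic functions. That argument is available only when the worst case happens to be linear. In general, an infeasible LMI leaves open whether the system is at fault or a better Lyapunov function has been missed. Moreover, the LMI is the same for every dimension $d$ of the decision variable, whereas the answer may depend on $d$.

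For a scalar nonlinearity, the Popov criterion has long been known not to be necessary \cite{pya}. Converse results for multiplier tests have therefore enlarged the uncertainty, for instance to time-varying operators \cite{mt}. The closest precedent is due to Kharitenko and Scherer \cite{ks}. They proved that the discrete-time O'Shea--Zames--Falb test for one slope-restricted nonlinearity is exact if all dimensions are allowed. The dimension they need depends on the system, and the test is not exact in dimension one \cite{kh}. Exact rates of particular discrete-time momentum methods have been obtained from mixtures of spirals \cite{ps,pt}. In continuous time, Gannot \cite{gannot} gave Popov-type sufficient conditions for a prescribed rate, and Moucer, Taylor and Bach \cite{mtb} characterized when a Lyapunov function from a given family works. These results do not identify the dimension at which a test becomes exact.

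The main results of this paper, all in continuous time, are the following.
\begin{enumerate}
\item We find the critical dimension of the Popov criterion (Theorem~\ref{thm:dim}). Consider stable, strictly proper systems with $m$ gradient maps on $\R^d$ in the sector $[0,k]$. Let $k_d$ be the gain margin for uniform exponential stability, and let $k_{\rm P}$ be the margin certified by the criterion. Over all such systems with $k_{\rm P}<\infty$,
\[
\sup\frac{k_d}{k_{\rm P}}=\begin{cases}\infty,& d<4m,\\ 1,& d\ge 4m.\end{cases}
\]
For one nonlinearity the transition occurs between dimensions three and four, whatever the order of the linear part.
\item We show that Popov-type Lyapunov functions certify every exponential rate that holds, for $d\ge6m+2$, on a slight enlargement of a \emph{one-point class} (Theorem~\ref{thm:rate}). Such a class is defined by homogeneous inequalities between a point and the optimum, including quadratic growth and gradient bounds. Compositions of gradient maps are allowed. For the MD flow on these classes, a combination of the Bregman divergence and the squared distance always suffices.
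\end{enumerate}
The potentials that we construct need not be convex. On the smaller class of smooth strongly convex functions, the LMI remains only a sufficient condition.

Our separation argument and the superposition of rotating modes are standard in converse results, cf.\ \cite{mt,ks,pt}. The interpolation step uses a logarithmic cutoff known from the theory of open differential relations \cite{bh}.

Section~\ref{sec:pre} introduces the function classes and the certificates. Section~\ref{sec:rate} proves the converse for rates, and Section~\ref{sec:dim} determines the critical dimension. Section~\ref{sec:ex} contains two examples, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
The Euclidean norm and inner product are $|\cdot|$ and $\ip{\cdot}{\cdot}$. We identify $\C^N$ with $\R^{2N}$, so that $\ip ab=\re a^*b$. The imaginary unit is $j$, and $\operatorname{He}M=(M+M^*)/2$. System matrices act on stacks of vectors in $\R^d$, and the Kronecker factor $I_d$ is suppressed. A \emph{potential} is a differentiable function $f:\R^d\to\R$ with locally Lipschitz gradient and $f(0)=0$.

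\subsection{One-point classes}
A \emph{one-point form} is an expression
\begin{equation}\label{eq:form}
q(y,u,F)=c_1|y|^2+c_2\ip yu+c_3|u|^2+c_4F
\end{equation}
with real coefficients $c_r=c_r(q)$. Given a finite list $\mathcal Q$ of such forms and $\epsilon\ge0$, let $\mathcal F_d^\epsilon(\mathcal Q)$ be the set of potentials on $\R^d$ with
\[
q(y,\nabla f(y),f(y))\ge-\epsilon|y|^2\qquad\text{for all }y\in\R^d,\ q\in\mathcal Q .
\]
The class defined by the list is $\mathcal F_d^0(\mathcal Q)$, and $\epsilon>0$ gives its enlargements. The following assumption is in force throughout.

\begin{assumption}\label{as}
Each list comes with numbers $\mu<L$ such that
\begin{enumerate}
\item it contains the growth forms $F-\frac\mu2|y|^2$ and $\frac L2|y|^2-F$;
\item it contains a form with $c_3<0$;
\item $\frac\lambda2|y|^2\in\mathcal F_d^0(\mathcal Q)$ for every $\lambda\in[\mu,L]$.
\end{enumerate}
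\end{assumption}

By the first two items, $y=0$ forces $F=0$ and $u=0$ whenever all forms of the list are nonnegative.

The \emph{sector list} $[\mu,L]$ consists of the growth forms and
\[
\sigma(y,u)=\ip{u-\mu y}{Ly-u}.
\]
Here the growth bounds follow from $\sigma\ge0$ by integration along rays. The enlargements of a sector lie in sectors $[\mu',L']$ that shrink to $[\mu,L]$ as $\epsilon\to0$.

For $\mu>0$, two further lists are obtained by combining the growth forms and $2LF-|u|^2$ with one of
\[
|u|^2-2\mu F,\qquad \ip yu-\theta\big(F+\tfrac\mu2|y|^2\big)\quad(0<\theta\le1).
\]
These are the Polyak--\L{}ojasiewicz (PL) condition \cite{kns} and strong quasar-convexity \cite{hss}. One may also append any form \eqref{eq:form} that is nonnegative for all $\mu$-strongly convex, $L$-smooth potentials minimized at the origin.

\subsection{Lur'e systems and the mirror descent flow}
We study the system
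\begin{equation}\label{eq:sys}
\dot\xi=A\xi+Bu,\qquad u_i=\nabla f_i(y_i),\quad i=1,\dots,m,
\end{equation}
with $A\in\R^{n\times n}$ and $B\in\R^{n\times m}$. Each channel $i$ is either \emph{direct}, with $y_i=C_i\xi$, or \emph{composed}, with $y_i=u_{\nu(i)}$ for some $\nu(i)<i$. Channel $i$ has a list $\mathcal Q_i$ with constants $\mu_i<L_i$.

For $\lambda\in\Lambda:=\prod_i[\mu_i,L_i]$, the potentials $\frac{\lambda_i}2|y|^2$ give a linear feedback $u=M_\lambda\xi$. We write $A_\lambda=A+BM_\lambda$ and $\mu=(\mu_1,\dots,\mu_m)$.

The MD flow is $\dot z=-\eta\nabla f(\nabla\bar\phi(z))$, where $\bar\phi$ is the conjugate of the distance generating function. Let $x^{\rm opt}=\nabla\bar\phi(z^{\rm opt})$ be the minimizer of $f$, and put
\[
f_1(y)=\bar\phi(z^{\rm opt}+y)-\bar\phi(z^{\rm opt})-\ip{x^{\rm opt}}{y},\qquad f_2(y)=f(x^{\rm opt}+y)-f(x^{\rm opt}).
\]
With $\xi=z-z^{\rm opt}$, the flow becomes
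\begin{equation}\label{eq:md}
\dot\xi=-\eta u_2,\qquad y_1=\xi,\qquad y_2=u_1 .
\end{equation}
It has one direct and one composed channel, and $f_1(\xi)$ is the Bregman divergence $D_{\bar\phi}(z,z^{\rm opt})$.

\subsection{Popov certificates}
Fix $\rho\ge0$. Take $P=P^T\in\R^{n\times n}$, multipliers $\alpha_{iq}\ge0$ for $q\in\mathcal Q_i$, and $\gamma_i\in\R$, with $\gamma_i=0$ on composed channels. Sums involving $\gamma_i$ run over the direct channels. Define
\begin{align*}
V(\xi)&=\ip{\xi}{P\xi}+\sum_i\gamma_if_i(y_i),\qquad P_\lambda=P+\tfrac12\sum_i\gamma_i\lambda_iC_i^TC_i,\\
W_0(\xi,u)&=\sum_i\gamma_i\ip{u_i}{C_i(A\xi+Bu)}+\sum_{i,q}\alpha_{iq}\,q(y_i,u_i,0),\\
W(\xi,u)&=2\ip{P\xi}{A\xi+Bu+\rho\xi}+W_0(\xi,u).
\end{align*}
We call $(P,\alpha,\gamma)$ a \emph{certificate of rate $\rho$} if
\begin{subequations}\label{eq:lmi}
\begin{gather}
2\rho\gamma_i+\sum_q\alpha_{iq}c_4(q)=0\quad\text{for every }i,\label{eq:lmia}\\
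W\text{ is negative definite on }\R^n\times\R^m,\label{eq:lmib}\\
P_\mu>0.\label{eq:lmic}
\end{gather}
\end{subequations}
This is an LMI that does not depend on $d$. By \eqref{eq:lmia}, every trajectory of \eqref{eq:sys} satisfies
\begin{equation}\label{eq:id}
\dot V+2\rho V+\sum_{i,q}\alpha_{iq}\,q(y_i,u_i,f_i(y_i))=W(\xi,u).
\end{equation}

The next lemma is the usual sufficiency argument, cf.\ \cite{jon,gannot,llhl}.

\begin{lemma}\label{lem:suff}
Suppose that a certificate of rate $\rho\ge0$ exists. Then there are $c,\epsilon>0$ such that
$|\xi(t)|\le ce^{-(\rho+\epsilon)t}|\xi(0)|$ for all $t\ge0$, all $d$ and all $f_i\in\mathcal F_d^\epsilon(\mathcal Q_i)$.
\end{lemma}
\begin{pf}
Applying \eqref{eq:id} to quadratic potentials gives
\begin{equation}\label{eq:lyap}
(A_\lambda+\rho I)^TP_\lambda+P_\lambda(A_\lambda+\rho I)<0,\qquad\lambda\in\Lambda .
\end{equation}
Thus $P_\lambda$ is nonsingular on the connected set $\Lambda$. By \eqref{eq:lmic}, it is positive definite there.

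At any given $\xi$, the growth bounds give $|f_i(y_i)-\frac{\lambda_i}2|y_i|^2|\le\epsilon|y_i|^2$ for some $\lambda\in\Lambda$. For small $\epsilon$, the function $V$ therefore lies between fixed positive multiples of $|\xi|^2$. Since $W$ is negative definite, \eqref{eq:id} yields $\dot V\le-2(\rho+\epsilon)V$ after a further reduction of $\epsilon$.
\end{pf}

\section{A converse theorem for convergence rates}\label{sec:rate}
In this section, we turn infeasibility of \eqref{eq:lmi} into a slowly decaying trajectory. Duality supplies a candidate spiral, and an interpolation lemma supplies potentials that generate it.

\subsection{Modes and duality}
A \emph{$\rho$-mode} is a unit vector $(\xi,v)\in\C^n\times\C^m$ such that either
\[
A\xi+Bv=(-\rho+j\omega)\xi\quad\text{for some }\omega\in\R,
\]
or $\xi=0$. In the second case the mode is said to have infinite frequency. The set of modes is compact, since $|\omega|\to\infty$ forces $\xi\to0$.

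We use the strict Kalman--Yakubovich--Popov (KYP) lemma \cite{rantzer} in the following form. \emph{If $A_\mu+\rho I$ is Hurwitz, then \eqref{eq:lmib} holds for some $P$ if and only if $W_0<0$ on every $\rho$-mode.} This is the usual statement after the change of input $v\mapsto v-M_\mu\xi$.

A \emph{mixture} consists of modes $(\xi^l,v^l)$, $l=1,\dots,N$, and weights $w_l\ge0$ that sum to one. We regard it as a state and an input $(\hat\xi,\hat u)$ of the linear part in dimension $2N$, with $l$-th complex coordinate $\sqrt{w_l}(\xi^l,v^l)$. Let $\hat y_i$ be the corresponding outputs. For a direct channel, put
\[
\pi_i=\ip{\hat u_i}{C_i(A\hat\xi+B\hat u)} .
\]
The quantities $|\hat y_i|^2$, $\ip{\hat y_i}{\hat u_i}$, $|\hat u_i|^2$ and $\pi_i$ are linear in the weights.

\begin{lemma}\label{lem:dual}
Let $\rho\ge0$ and let $A_\mu+\rho I$ be Hurwitz. If there is no certificate of rate $\rho$, then there are a mixture of $\rho$-modes and numbers $F_i$ with
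\begin{equation}\label{eq:dual}
q(\hat y_i,\hat u_i,F_i)\ge0\quad(\text{all }i,\ q\in\mathcal Q_i),\qquad \pi_i=-2\rho F_i\quad(i\text{ direct}).
\end{equation}
\end{lemma}
\begin{pf}
As the mixture varies, the vectors $\big((q(\hat y_i,\hat u_i,0))_{i,q},(\pi_i)_i\big)$ form a compact convex set $\mathcal A$. The vectors $\big((t_{iq}-c_4(q)F_i)_{i,q},(-2\rho F_i)_i\big)$ with $t_{iq}\ge0$ and $F\in\R^m$ form a closed convex cone $\mathcal B$. In both cases the second block is indexed by the direct channels. The claim is that these sets intersect.

Otherwise, some linear functional $(\alpha,\gamma)$ is negative on $\mathcal A$ and nonnegative on $\mathcal B$. The second property gives $\alpha\ge0$ and \eqref{eq:lmia}. The first gives $W_0<0$ on every mode, so \eqref{eq:lmib} holds for some $P$. Now \eqref{eq:lyap} holds at $\lambda=\mu$, and the Hurwitz assumption implies \eqref{eq:lmic}. This is a certificate, a contradiction.
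\end{pf}

\subsection{Interpolation along a spiral}
Along a spiral, the chain rule relates the gradient of a potential to its value. The next lemma shows that this relation is enough for interpolation, provided that the inequalities are strict. It also covers conditions such as PL, for which the set of admissible gradients at a point is not convex.

\begin{lemma}\label{lem:int}
Let $d\ge3$ and $\rho>0$. Let $\Omega\in\R^{d\times d}$ be skew-symmetric, and put $T_t=e^{t(\Omega-\rho I)}$. Suppose that $y_0\ne0$, $u_0$ and $F_0$ satisfy
\begin{equation}\label{eq:chain}
\ip{u_0}{(\Omega-\rho I)y_0}=-2\rho F_0,
\end{equation}
and put $\lambda=2F_0/|y_0|^2$. Let finitely many one-point forms $q$ be positive at both $(y_0,u_0,F_0)$ and $(y_0,\lambda y_0,F_0)$. Then there is a potential $f$ with globally Lipschitz gradient such that $q(y,\nabla f(y),f(y))\ge0$ for all $y$ and all these forms, and
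\[
\nabla f(T_ty_0)=T_tu_0\qquad\text{for all }t\in\R .
\]
\end{lemma}
\begin{pf}
By scaling, assume $|y_0|=1$.

\emph{Reduction to the sphere.} Every $y\ne0$ is uniquely of the form $T_t\theta$ with $|\theta|=1$. For a smooth function $\psi$ on the unit sphere, define
\[
f(T_t\theta)=e^{-2\rho t}\big(\tfrac\lambda2+\psi(\theta)\big),\qquad f(0)=0 .
\]
Then $f(T_ty)=e^{-2\rho t}f(y)$, and hence $\nabla f(T_ty)=T_t\nabla f(y)$. The Hessians at $y$ and $T_ty$ are orthogonally similar, so $\nabla f$ is globally Lipschitz. It suffices to arrange $\nabla f(y_0)=u_0$ and to check the forms on the sphere. There, differentiation in $\theta$ and in $t$ gives
\begin{equation}\label{eq:grad}
\nabla f(\theta)=\lambda\theta+\nabla_S\psi+\big(2\psi+\rho^{-1}\ip{\nabla_S\psi}{\Omega\theta}\big)\theta,
\end{equation}
where $\nabla_S$ is the spherical gradient.

\emph{A path of admissible gradients.} Let $\mathcal H$ be the hyperplane orthogonal to $(\Omega-\rho I)y_0$. By \eqref{eq:chain}, it contains $p_0=u_0-\lambda y_0$. The set
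\[
O=\{p\in\mathcal H:\ q(y_0,\lambda y_0+p,F_0)>0\text{ for all }q\}
\]
is open in $\mathcal H$ and contains $0$ and $p_0$. Since $\dim\mathcal H\ge2$, we can choose orthonormal $n_1,n_2\in\mathcal H$ such that the projection of $y_0$ onto $\mathcal H$ is a multiple of $n_1$, and $p_0=\beta_1n_1+\beta_2n_2$ with $\beta_2\ge0$. The path
\[
p(\tau)=\tau\beta_1n_1+\sqrt{\tau|p_0|^2-\tau^2\beta_1^2}\;n_2,\qquad0\le\tau\le1,
\]
joins $0$ to $p_0$. It satisfies $\ip{y_0}{p(\tau)}=\tau\ip{y_0}{p_0}$ and $|p(\tau)|^2=\tau|p_0|^2$. Each form is therefore affine in $\tau$ along the path, which thus stays in $O$.

The map $Jw=w+\rho^{-1}\ip w{\Omega y_0}y_0$ is an isomorphism from $y_0^\perp$ onto $\mathcal H$. Since $O$ is open, there is a smooth curve $w:\R\to y_0^\perp$ with $Jw(s)\in O$ for all $s$, $w(s)=0$ for $s\le0$, and $Jw(s)=p_0$ for $s\ge1$.

\emph{The cutoff.} Let $\delta>0$ be small. On the cap $\theta=x+\sqrt{1-|x|^2}\,y_0$, with $x\in y_0^\perp$ and $|x|\le\delta$, set
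\[
\psi(\theta)=\ip{w(s)}{x},\qquad s=\delta\log(\delta/|x|).
\]
Set $\psi=0$ outside the cap and at $y_0$. Near $x=0$ we have $\psi=\ip{w(1)}x$, so $\psi$ is smooth, and \eqref{eq:grad} gives $\nabla f(y_0)=u_0$.

On the cap, $\psi=O(\delta)$. Also $|x|\,|\nabla_xs|=\delta$, so $\nabla_S\psi=w(s)+O(\delta)$. By \eqref{eq:grad}, the triple $(\theta,\nabla f(\theta),f(\theta))$ lies within $O(\delta)$ of the compact set $\{(y_0,\lambda y_0+Jw(s),F_0):s\in\R\}$. All the forms are positive on this set, so they are positive on the cap for small $\delta$. Outside the cap the triple is $(\theta,\lambda\theta,\lambda/2)$, where they are positive by assumption.
\end{pf}

\subsection{Completeness of the certificates}
We can now prove the converse of Lemma~\ref{lem:suff}.

\begin{theorem}\label{thm:rate}
Let the lists satisfy Assumption~\ref{as}, and let $\rho>0$. Let $d\ge6m+2$, or only $d\ge4m$ if all lists are sector lists. Then exactly one of the following holds.
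\begin{enumerate}
\item[(a)] The LMI \eqref{eq:lmi} is feasible.
\item[(b)] For every $\epsilon>0$, there are $f_i\in\mathcal F_d^\epsilon(\mathcal Q_i)$ with globally Lipschitz gradients and a trajectory of \eqref{eq:sys} such that $|\xi(t)|\ge e^{-\rho t}|\xi(0)|>0$ for all $t\ge0$.
\end{enumerate}
\end{theorem}
\begin{pf}
Lemma~\ref{lem:suff} shows that (a) excludes (b). Suppose that (a) fails. If $A_\mu+\rho I$ is not Hurwitz, then quadratic potentials and an eigenvector of $A_\mu$, realized in $\C=\R^2$, give (b). Otherwise, take a mixture and numbers $F_i$ from Lemma~\ref{lem:dual}, and discard the modes of weight zero. Let $m_0$ and $m_1$ be the numbers of direct and composed channels.

\emph{Step 1: reducing the number of modes.} We change the weights while preserving \eqref{eq:dual}. On a direct channel, regard $F_i=-\pi_i/(2\rho)$ as a linear function of the weights. If $\hat y_i=0$, then $\hat u_i=0$ and $F_i=0$, and this remains true for all weights.

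For each remaining channel, require $(|\hat y_i|^2,\ip{\hat y_i}{\hat u_i},|\hat u_i|^2,F_i)$ to stay a multiple of its initial value. The multiple is nonnegative because the first entry is. This amounts to three linear equations for a direct channel. A composed channel needs only two, since its $F_i$ can be rescaled. Together with $\sum_lw_l=1$ and $w\ge0$, these equations define a nonempty polytope. A vertex has at most $1+3m_0+2m_1$ positive weights.

For sector lists we impose less. On direct channels, keep $F_i=a_i|\hat y_i|^2$ with the initial ratio $a_i$. On composed channels, define $F_i=\frac{\mu_i}2|\hat y_i|^2$. Keep the values $\sigma_i(\hat y_i,\hat u_i)$ for $i\ge2$, and keep $\sum_lw_l=1$. These are at most $m_0+m$ equations. A vertex that maximizes $\sigma_1(\hat y_1,\hat u_1)$ satisfies \eqref{eq:dual} and has at most $2m_0+m_1$ positive weights.

Again discard the modes of weight zero.

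\emph{Step 2: removing inactive channels.} For each channel with $\hat y_i=0$, choose $f_i=\frac{\mu_i}2|y|^2$ and absorb this linear feedback into $(A,B)$. All modes have $y_i=v_i=0$ in these channels, so they remain modes.

Some channel remains, since otherwise a mode would be an eigenvector of $A_\mu$ with real part of the eigenvalue equal to $-\rho$. If a composed channel $i$ remains, then $\hat u_{\nu(i)}\ne0$, so $\nu(i)$ remains as well. The reduced system thus has the form \eqref{eq:sys}, and $\hat y_i\ne0$ in all its channels. At least one of them is direct, so $\hat\xi\ne0$. From now on, we do not normalize the modes or the weights.

\emph{Step 3: finite frequencies.} Replace each mode $(0,v)$ by $((sI-A)^{-1}Bv,v)$, where $s=-\rho+j\omega$. As $\omega\to\infty$, the resulting changes in all $\hat y_i$, and in $\pi_i$ on the direct channels, tend to zero. Fix a large $\omega$. Every mode now has a finite exponent $s_l=-\rho+j\omega_l$, and for every channel we can define
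\[
\pi_i=\sum_lw_l\re\big(\overline{v_i^l}\,s_l\,y_i^l\big).
\]
This agrees with the earlier definition on direct channels.

\emph{Step 4: composed channels.} For each composed channel $i$, let $\Delta_i=-2\rho F_i-\pi_i$. Add one mode with exponent $s=-\rho+j\omega'$, weight $|\Delta_i|/\omega'$, state $(sI-A)^{-1}Bv$, and input
\[
v_{\nu(i)}=1,\qquad v_i=j\operatorname{sign}\Delta_i,\qquad v_r=0\quad\text{for all other }r .
\]
This adds exactly $\Delta_i$ to $\pi_i$. It does not change $\pi_r$ for any other composed channel $r$, because either $v_r=0$ or $v_{\nu(r)}=0$. On direct channels, $\pi_r$ changes by $O(1/\omega')$. The same bound holds for the changes in $|\hat y_r|^2$, $\ip{\hat y_r}{\hat u_r}$ and $|\hat u_r|^2$ on all channels.

Now redefine $F_i=-\pi_i/(2\rho)$ on every channel. Taking first $\omega$ and then $\omega'$ large, we make these three inner products and $F_i$ arbitrarily close to their values after Step~2. In particular, $\lambda_i=2F_i/|\hat y_i|^2$ is arbitrarily close to $[\mu_i,L_i]$. Hence every form $q+\epsilon|y|^2$, $q\in\mathcal Q_i$, is positive at both $(\hat y_i,\hat u_i,F_i)$ and $(\hat y_i,\lambda_i\hat y_i,F_i)$.

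\emph{Step 5: realization.} The number $N$ of modes is at most $3m+1$, and at most $2m$ for sector lists. Thus $2N\le d$. Embed $\C^N$ in $\R^d$. Let $\Omega$ act as $\operatorname{diag}(j\omega_l)$ on $\C^N$ and as zero on its orthogonal complement. Applying $T_t$ to each component of $(\hat\xi,\hat u,\hat y)$ gives a solution of the linear equations, with $|\xi(t)|=e^{-\rho t}|\hat\xi|$. The identity $\pi_i=-2\rho F_i$ is \eqref{eq:chain}. Lemma~\ref{lem:int} therefore provides $f_i\in\mathcal F_d^\epsilon(\mathcal Q_i)$ with $u_i(t)=\nabla f_i(y_i(t))$ for all $t$.
\end{pf}

For the MD flow, Theorem~\ref{thm:rate} gives a converse to the observation of \cite{lll}.

\begin{corollary}\label{cor:md}
Consider \eqref{eq:md} with two lists satisfying Assumption~\ref{as}, and let $\rho>0$. Let $d=14$, or $d=8$ for sector lists. Suppose that for some $\epsilon>0$, every trajectory generated by potentials $f_i\in\mathcal F_d^\epsilon(\mathcal Q_i)$ is $o(e^{-\rho t})$. Then there are constants $p,\gamma$ such that
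\[
V=p\,|z-z^{\rm opt}|^2+\gamma\,D_{\bar\phi}(z,z^{\rm opt})
\]
is a Lyapunov function that certifies the rate $\rho$ for the two classes in every dimension.
\end{corollary}

\begin{remark}
In \cite{lll}, the Popov multiplier of the objective function is set to zero. Step~4 shows that this loses nothing on one-point classes, up to the enlargement. A small, fast oscillation in the inner gradient map can supply any amount of $\ip{u_i}{\dot y_i}$ to the outer one.
\end{remark}

\section{The critical dimension}\label{sec:dim}
In this section all channels are direct and $A$ is Hurwitz. Let $C$ be the matrix with rows $C_i$, and let $G(s)=C(sI-A)^{-1}B$.

We call \eqref{eq:sys} \emph{absolutely stable in the sector $[0,k]$ in dimension $d$} if there are $c,\rho>0$ such that
\[
|\xi(t)|\le ce^{-\rho t}|\xi(0)|,\qquad t\ge0,
\]
for all potentials $f_i$ on $\R^d$ in that sector and all initial states. Let $k_d$ be the supremum of such $k$.

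The multivariable Popov criterion asks for a diagonal $\alpha\ge0$ and a real diagonal $\Gamma$ such that
\begin{equation}\label{eq:popov}
\operatorname{He}\big\{k^{-1}\alpha-(\alpha+j\omega\Gamma)G(j\omega)\big\}>0\qquad\text{for all }\omega\in\R\cup\{\infty\}.
\end{equation}
Let $k_{\rm P}$ be the supremum of the $k$ for which this is possible. It is positive, as one sees by taking $\alpha=I$, $\Gamma=0$ and $k$ small.

By the KYP lemma, \eqref{eq:popov} is equivalent to the existence of a certificate of rate zero. Indeed, for $\rho=0$ the two growth multipliers of a channel are equal by \eqref{eq:lmia}. They add a nonnegative term to $W$ and can be dropped. Lemma~\ref{lem:suff} then gives $k_d\ge k_{\rm P}$ for every $d$.

\begin{theorem}\label{thm:dim}
Let $m\ge1$.
\begin{enumerate}
\item[(a)] For every such system with $m$ channels and every $d\ge4m$, we have $k_d=k_{\rm P}$.
\item[(b)] There is a constant $k_0$, depending only on $m$, with the following property. For every $K>0$ there is such a system of order $5m$, with $G(0)=-I$, for which $k_{\rm P}\le k_0$ and $k_d\ge K$ for all $d<4m$.
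\end{enumerate}
\end{theorem}

\subsection{Exactness for $d\ge4m$}
\noindent\textbf{Proof of Theorem~\ref{thm:dim}(a).} Suppose that \eqref{eq:popov} fails at $k$, and let $k'>k$. We show that absolute stability fails in the sector $[0,k']$.

Lemma~\ref{lem:dual} with $\rho=0$ gives a mixture with $\pi_i=0$ and $k\ip{\hat u_i}{\hat y_i}\ge|\hat u_i|^2$ for all $i$. Set $f_i=0$ on the channels with $\hat u_i=0$, and delete them. Some channel remains because $A$ is Hurwitz. Choose $L\in(k,k')$. Then $L\ip{\hat u_i}{\hat y_i}>|\hat u_i|^2$ on each remaining channel. Hence the mixture satisfies the sector inequality for $[\mu,L]$, for some small $\mu>0$.

The remaining system has no certificate of any rate $\rho>0$ for the sector $[\mu,L]$. To see this, evaluate the form $W$ of such a certificate at the mixture, and put $F_i=\frac\mu2|\hat y_i|^2$. We have $\pi_i=0$, and $\ip{P\hat\xi}{A\hat\xi+B\hat u}=0$ for a mixture of $0$-modes. By \eqref{eq:lmia},
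\[
W(\hat\xi,\hat u)=2\rho\ip{\hat\xi}{P_\mu\hat\xi}+\sum_{i,q}\alpha_{iq}\,q(\hat y_i,\hat u_i,F_i)\ge0,
\]
which contradicts \eqref{eq:lmib}.

A small enlargement of $[\mu,L]$ lies in $[0,k']$. For every $\rho>0$, Theorem~\ref{thm:rate} thus gives potentials on $\R^d$ in the sector $[0,k']$ and a trajectory that decays no faster than $e^{-\rho t}$. So there is no uniform rate, and $k_d\le k'$. Letting $k$ and $k'$ decrease to $k_{\rm P}$ completes the proof.\hfill$\square$

\subsection{Conservatism for $d<4m$}
We build a system with $2m$ narrow resonances. To avoid losing energy, its signals must stay close to a sum of $2m$ sinusoids. The constraints on the nonlinearities then force these sinusoids to rotate in mutually orthogonal planes, which requires $4m$ dimensions.

Let $N=2m$ and $\omega_l=4^l$ for $l=1,\dots,N$. Let $b_{rl}=N-1$ if $r=l$, and $b_{rl}=-1$ otherwise. The rows and columns of the $N\times N$ matrix $(b_{rl})$ sum to zero. Put
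\[
g_{il}=b_{il}-j\,b_{m+i,l}/\omega_l,\qquad i=1,\dots,m .
\]
Define real-linear maps on $x\in\C^N=\R^{4m}$ by
\[
(\Omega x)_l=j\omega_lx_l,\qquad (Ux)_i=\re\sum_lx_l,\qquad (Y_0x)_i=\re\sum_lg_{il}x_l .
\]
In dimension $d$, each $x_l$ is a vector in $\C^d$.

For $a\in(\C^d)^N$, consider the $2\pi$-periodic signals $u^a(t)=Ue^{\Omega t}a$ and $y^a(t)=Y_0e^{\Omega t}a$. Writing $\mathcal M$ for the mean over a period, we have
\begin{equation}\label{eq:means}
\mathcal M\ip{u_i^a}{y_i^a}=\tfrac12\sum_lb_{il}|a_l|^2,\qquad
\mathcal M\ip{u_i^a}{\dot y_i^a}=\tfrac12\sum_lb_{m+i,l}|a_l|^2 .
\end{equation}
Summing over $i$ gives
\begin{equation}\label{eq:zero}
\mathcal M\ip{u^a}{y^a+\dot y^a}=0 .
\end{equation}

\begin{lemma}\label{lem:gap}
There is $c_0>0$, depending only on $m$, such that for all $d<4m$ and all $a\in(\C^d)^N$,
\[
\Phi(a):=\sum_{i=1}^m\Big(\mathcal M\big|\ip{u_i^a}{y_i^a}\big|+\big|\mathcal M\ip{u_i^a}{\dot y_i^a}\big|\Big)\ge c_0|a|^2 .
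\]
\end{lemma}
\begin{pf}
By continuity and homogeneity, it suffices to show that $\Phi(a)=0$ and $a\ne0$ imply $d\ge4m$. By \eqref{eq:means}, $N|a_l|^2=|a|^2$ for every $l$, so all $a_l$ are nonzero.

Moreover, the trigonometric polynomial $\ip{u_1^a}{y_1^a}$ vanishes identically. Its positive frequencies are $\omega_l+\omega_r$ for $l\le r$, and $\omega_r-\omega_l$ for $l<r$. They are pairwise distinct, as their base-four expansions show. Their coefficients give
\[
(g_{1l}+g_{1r})\,a_l^Ta_r=0\quad(l\le r),\qquad(\overline{g_{1l}}+g_{1r})\,a_l^*a_r=0\quad(l<r).
\]
The scalar factors have real part $2N-2$, $N-2$ or $-2$. This vanishes only if $N=2$, $l=1$ and $r=2$, in which case the imaginary parts are $\pm\frac14-\frac1{16}$. So none of the factors is zero. It follows that $a_1,\overline{a_1},\dots,a_N,\overline{a_N}$ are nonzero and pairwise orthogonal for the Hermitian product on $\C^d$. Hence $d\ge2N=4m$.
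\end{pf}

\noindent\textbf{Proof of Theorem~\ref{thm:dim}(b).} Let $\delta\in(0,1)$. Its value will be fixed below and will depend only on $m$. Choose an integer $R\ge\max\{2,K/\delta\}$, and put
\[
T=2\pi R,\qquad\beta=\delta/T,\qquad Y=Y_0+\delta U,\qquad H=Y(I+\Omega),\qquad E=\Omega^{-1}(U-H)^T .
\]
The linear system has state $\xi=(x,\zeta)\in\R^{4m}\times\R^m$ and is given by
\begin{equation}\label{eq:plant}
\begin{aligned}
\dot x&=\Omega(x+\beta Ee),&\qquad e&=u-U(x+\beta E\zeta),\\
\dot\zeta&=e-\zeta,& y&=Y(x+\beta E\zeta)-\zeta .
\end{aligned}
\end{equation}
Let $d<4m$, and close the loop with any potentials in the sector $[0,K]$. Then
\[
\ip{u_i}{y_i}\ge0,\qquad|u_i|\le K|y_i|,\qquad0\le f_i(y_i)\le\tfrac K2|y_i|^2 .
\]
In particular, trajectories exist for all $t\ge0$. Below, $c$ denotes constants that depend only on $m$, and not on $\delta$ or $K$.

\emph{Step 1: a bound on the resonant state.} Let $\|h\|^2=\frac1T\int_0^T|h|^2dt$, and put
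\[
a=x(0),\qquad\mathcal D=\|e\|^2+\|\zeta\|^2+\frac1T\int_0^T\ip uy\,dt .
\]
We show that $|a|^2\le c\mathcal D$. Variation of constants gives
\begin{equation}\label{eq:close}
\max_{0\le t\le T}|x(t)-e^{\Omega t}a|\le c\beta T\|e\|\le c\delta\sqrt{\mathcal D}.
\end{equation}
By \eqref{eq:plant}, the differences $u-Ux$, $y-Yx$ and $\dot y-Y\Omega x$ are bounded pointwise by $c(|e|+|\zeta|)$. Hence
\[
\|u-u^a\|+\|y-y^a\|+\|\dot y-\dot y^a\|\le c\big(\sqrt{\mathcal D}+\delta|a|\big).
\]
Put $\mathcal E=|a|\sqrt{\mathcal D}+\mathcal D+\delta|a|^2$. The Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:prod}
\frac1T\int_0^T\Big(\big|\ip{u_i}{y_i}-\ip{u_i^a}{y_i^a}\big|+\big|\ip{u_i}{\dot y_i}-\ip{u_i^a}{\dot y_i^a}\big|\Big)dt\le c\,\mathcal E .
\end{equation}
Since $\ip{u_i}{y_i}\ge0$ for every $i$, it follows that $\mathcal M|\ip{u_i^a}{y_i^a}|\le\mathcal D+c\mathcal E\le c\mathcal E$.

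For the other terms of $\Phi$, use the weight $\chi(t)=1-\cos(t/R)$, which vanishes at $0$ and $T$. Since $R\ge2$, we have $\frac1T\int_0^T\chi h\,dt=\mathcal Mh$ for every $2\pi$-periodic trigonometric polynomial $h$. Also $\ip{u_i}{\dot y_i}=\frac d{dt}f_i(y_i)$. Integration by parts gives
\[
\Big|\frac1T\int_0^T\chi\ip{u_i}{\dot y_i}\,dt\Big|=\Big|\frac1T\int_0^T\dot\chi\,f_i(y_i)\,dt\Big|\le\frac K{2R}\|y_i\|^2\le c\delta(|a|^2+\mathcal D).
\]
With \eqref{eq:prod}, this gives $|\mathcal M\ip{u_i^a}{\dot y_i^a}|\le c\mathcal E$. Lemma~\ref{lem:gap} now implies
\[
c_0|a|^2\le c\big(|a|\sqrt{\mathcal D}+\mathcal D+\delta|a|^2\big).
\]
If $\delta$ is below a threshold that depends only on $m$, we conclude that
\begin{equation}\label{eq:obs}
|a|^2\le c\,\mathcal D .
\end{equation}

\emph{Step 2: decay over one window.} Consider
\[
V=\frac{|x|^2}{2\beta}+\frac{|\zeta|^2}4+\sum_if_i(y_i).
\]
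From \eqref{eq:plant} we obtain
\begin{gather*}
u=Ux+e+\beta UE\zeta,\qquad y+\dot y=Hx-e+\beta HEe,\\
\frac d{dt}\frac{|x|^2}{2\beta}=\ip{(U-H)x}e,\qquad\frac d{dt}\frac{|\zeta|^2}4\le\frac{|e|^2-|\zeta|^2}4 .
\end{gather*}
Write $\ip u{\dot y}=\ip u{y+\dot y}-\ip uy$. The terms $\ip{(U-H)x}e$ cancel, and since $\beta\le\delta$,
\[
\dot V\le\ip{Ux}{Hx}-\tfrac34|e|^2-\tfrac14|\zeta|^2-\ip uy+c\delta\big(|x|^2+|e|^2+|\zeta|^2\big).
\]
For $x=e^{\Omega t}a$, the mean of $\ip{Ux}{Hx}$ equals $\delta m|a|^2/2$, by \eqref{eq:zero} and the definition of $H$. By \eqref{eq:close} and \eqref{eq:obs}, its average over $[0,T]$ along the actual trajectory is therefore at most $c\delta\mathcal D$. Similarly, $\|x\|^2\le c\mathcal D$. Hence
\[
V(T)-V(0)\le T\big(-\tfrac14+c\delta\big)\mathcal D\le-\tfrac T8\mathcal D,
\]
once $\delta$ is fixed small enough in terms of $m$.

We have $\|\zeta\|+\|\dot\zeta\|\le3\sqrt{\mathcal D}$, which bounds $|\zeta(0)|^2$ by a multiple of $\mathcal D$. Together with \eqref{eq:obs}, this gives $V(0)\le c'\mathcal D$. The constant $c'$ may depend on $K$, but not on the potentials or the trajectory. Thus $V$ contracts by a fixed factor over every window of length $T$.

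The function $V$ lies between fixed positive multiples of $|\xi|^2$. The bound $|u_i|\le K|y_i|$ controls the growth of $\xi$ within a window. This proves absolute stability in the sector $[0,K]$, so $k_d\ge K$. Taking all $f_i=0$ shows that the linear part is Hurwitz.

\emph{Step 3: the Popov margin.} For a constant input, the equilibrium of \eqref{eq:plant} has $\zeta=e=u$ and $x+\beta E\zeta=0$. Hence $G(0)=-I$.

The linear system also has the solutions $x=e^{\Omega t}a$, $e=\zeta=0$. With $\mathbf 1$ the vector of ones, they show that $G(j\omega_l)\mathbf 1=(g_{il}+\delta)_{i=1}^m$. Evaluate the Hermitian form in \eqref{eq:popov} on $\mathbf 1$ at $\omega=\omega_l$, and sum over $l$. Since the rows of $(b_{rl})$ sum to zero, the result is
\[
N\big(k^{-1}-\delta\big)\operatorname{tr}\alpha .
\]
This is not positive for $k\ge1/\delta$, whatever $\alpha\ge0$ and $\Gamma$ are. So $k_{\rm P}\le k_0:=1/\delta$.\hfill$\square$
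\medskip

The normalization $G(0)=-I$ makes these systems optimization methods.

\begin{corollary}
There is an absolute constant $\kappa_0$ such that, for every $\kappa\ge\kappa_0$, some fifth-order flow
\[
\dot\xi=A\xi+B(\nabla f(x)-x),\qquad x=C\xi,
\]
has the following properties. If $d\le3$, then $x(t)$ converges to the minimizer at a uniform exponential rate for all $f$ in the sector $[1,\kappa]$ about their minimizer. This includes all $1$-strongly convex, $\kappa$-smooth functions. If $d\ge4$, there is no uniform exponential rate even in the sector $[1,\kappa_0]$.
\end{corollary}
\begin{pf}
Take $m=1$, $K=\kappa$ and $\kappa_0=k_0+2$ in Theorem~\ref{thm:dim}. Since $G(0)=-1$, the state $A^{-1}Bx^{\rm opt}$ is an equilibrium with output $x^{\rm opt}$. The error system is \eqref{eq:sys} with the potential $f(x^{\rm opt}+y)-f(x^{\rm opt})-\frac12|y|^2$, whose sector is that of $f$ shifted by $-1$.
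\end{pf}

\section{Examples}\label{sec:ex}
In both examples the worst case is not quadratic. The inequalities are verified strictly, so Lemma~\ref{lem:int} applies with no enlargement of the classes.

\subsection{Mirror descent with sector-bounded potentials}
Consider \eqref{eq:md} with $\eta=1$, $f_1$ in the sector $[1,1+a]$, and $f_2$ in the sector $[1,1+b]$. For strongly convex smooth potentials with these constants, the worst-case rate is $1$ \cite[Theorem~3]{llhl}. We show that, for $d\ge3$, this rate holds on the sector classes if and only if $ab\le4$.

Write $u_1=\xi+p$ and $u_2=u_1+r$. The sector conditions read $a\ip\xi p\ge|p|^2$ and $b\ip{u_1}r\ge|r|^2$. Hence
\[
-\frac12\frac d{dt}|\xi|^2=|\xi|^2+\ip\xi p+\ip{u_1}r-\ip pr\ge|\xi|^2+\frac{|p|^2}a+\frac{|r|^2}b-|p||r| .
\]
The right-hand side is at least $|\xi|^2$ when $ab\le4$.

If $ab>4$, choose $0<a'<a$ and $0<b'<b$ with $a'b'>4$. In $\C\subset\R^d$, take
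\[
\xi=1,\qquad p=j\tau+\frac{\tau^2}{a'},\qquad r=\frac{jb'\tau}2-\frac{b'\tau^2}4 .
\]
For small $\tau>0$, both sector inequalities are strict. The spiral $\xi(t)=e^{-u_2t}$ has the rate
\[
\rho=\re u_2=1-\tau^2\big(b'/4-1/a'\big)\in(0,1).
\]
Condition \eqref{eq:chain} gives
\[
\lambda_1=\frac{\ip{u_1}{u_2}}\rho,\qquad\lambda_2=\frac{|u_2|^2\re u_1}{\rho|u_1|^2}.
\]
Both exceed $1$ and tend to $1$ as $\tau\to0$. Lemma~\ref{lem:int} thus produces potentials in the two sectors that generate this spiral. For $ab>4$, the rate $1$ therefore needs more than the sector bounds and the existence of potentials.

\subsection{Heavy-ball flow under the PL condition}
Consider $\ddot y+c\dot y+\nabla f(y)=0$ with $c>0$, on the class
\[
2\mu f\le|\nabla f|^2\le2Lf,\qquad\tfrac\mu2|y|^2\le f\le\tfrac L2|y|^2,\qquad0<\mu<L .
\]
The gradient flow has rate $\mu$ on this class. We show that, for $d\ge4$, the heavy-ball flow has no uniform exponential rate, for any damping and however close $L$ is to $\mu$.

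Take $y(t)=(\sqrt{w_1}e^{s_1t},\sqrt{w_2}e^{s_2t})\in\C^2$, with $w_1+w_2=1$ and $s_l=-\rho+j\omega_l$. Let $u=-\ddot y-c\dot y$. The numbers $r_l=|s_l|^2$ can take any values in $[\rho^2,\infty)$. At $t=0$, the norm of $u$ and the value prescribed by \eqref{eq:chain} are
\[
|u_0|^2=\sum_lw_lr_l\big(r_l+c^2-2c\rho\big),\qquad2F_0=\frac{c-\rho}\rho\sum_lw_lr_l .
\]
Let $\lambda=(\mu+L)/2$. We require $2F_0=\lambda$ and $|u_0|=\lambda$. This prescribes $\sum_lw_lr_l=\lambda\rho/(c-\rho)$ and $\sum_lw_lr_l^2=\lambda^2+O(\rho)$. For small $\rho$, the mean exceeds $\rho^2$ and the variance is positive. A two-point distribution with $r_1=\rho^2$ then meets both conditions.

All four inequalities of the class hold strictly, so Lemma~\ref{lem:int} gives a member of the class with a trajectory that decays exactly as $e^{-\rho t}$. This works for every small $\rho>0$. Known heavy-ball rates under the PL condition depend on a Lipschitz constant of the gradient \cite{agv}. The example shows that this constant cannot be replaced by the one-point bound $|\nabla f|^2\le2Lf$.

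\section{Conclusion}\label{sec:con}
For stable, strictly proper systems with $m$ sector-bounded gradient maps, the Popov criterion gives the exact margin of uniform exponential stability in dimensions $d\ge4m$. In every lower dimension it can be arbitrarily conservative. In dimensions $d\ge6m+2$, the associated Lyapunov functions certify every rate that holds on slightly enlarged one-point classes, also when gradient maps are composed as in MD. We have not determined whether $6m+2$ is sharp for general lists. The corresponding dimension question remains open here for convex potentials, where inequalities between two arbitrary points come into play.

\end{document}
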